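\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\re}{Re}

\title{Local and sparse whitening of Mat\'ern fields and Gaussian Markov random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the representation of a stationary Gaussian lattice field as the solution of $LX=W$, where $W$ is white noise and $L$ is a real square matrix.
The matrix is not assumed to be triangular or translation invariant.
For Markov fields that satisfy a non-resonance condition, we show that a finite-range $L$ exists only if a translation invariant one exists.
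In dimension $d\geq2$ and on fine lattices, this rules out the truncated Taylor approximations of fractional Mat\'ern fields.
We then study the lattice Mat\'ern precision $(\kappa^2-\Delta_h)^\alpha$ with $d\geq2$ and $\kappa h\leq1$.
Unless $\alpha$ is an even integer, a small relative error $\varepsilon$ requires a stencil radius of order $\kappa^{-1}\log(1/\varepsilon)$, uniformly in $h$, and this order suffices.
Finally, on periodic lattices with odd side lengths, we construct an exact non-local $L$ for the Taylor approximations and for all integer orders.
Its rows have no more non-zero entries than there are points in the stencil of the precision matrix.
\end{abstract}

\section{Introduction}

A Mat\'ern field on $\R^d$ is the stationary solution of the stochastic equation
\begin{equation}\label{spde}
(\kappa^2-\Delta)^{\alpha/2}\mathcal X=\mathcal W,
\end{equation}
where $\mathcal W$ is white noise, $\kappa^{-1}$ is the correlation length and $\alpha>0$ is the order \cite{Lindgren,Whittle}.
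On the lattice $h\Z^d$, the corresponding precision matrix is $Q=(\kappa^2-\Delta_h)^\alpha$, where $\Delta_h$ is the nearest-neighbour Laplacian.
When the field is used as a prior in a Bayesian inverse problem, one often wants a discrete counterpart of \eqref{spde} itself, that is,
\begin{equation}\label{model}
LX=W,\qquad L^TL=Q,
\end{equation}
with a sparse square matrix $L$.
Such an $L$ is a change of variables that turns the prior into white noise.
In spatial statistics, a sparse $Q$ is called a conditional autoregression and a sparse $L$ a simultaneous autoregression \cite{Besag,Whittle}.

Roininen et al.\ 2014 \cite{Roininen} asked how well a sparse $L$ can represent a Mat\'ern field of non-integer order.
They replaced $(\kappa^2+t)^\alpha$ with the Taylor polynomial
\begin{equation}\label{taylor}
P_K(t)=\sum_{k=0}^K\binom{\alpha}{k}\kappa^{2(\alpha-k)}t^k,
\end{equation}
proved that it is positive on $[0,\infty)$ for suitable $K$, and computed $L$ with Cholesky updates and downdates.
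For $d=1$, this gives a banded matrix.
For $d\geq2$, Cholesky factors fill in.
On a planar grid with $N$ points, the best ordering produces of the order of $N\log N$ entries if no cancellation occurs, see George 1973 \cite{George} and Hoffman et al.\ 1973 \cite{Hoffman}.
However, Equation \eqref{model} determines $L$ only up to an orthogonal matrix.
The question of this paper is what can be gained from that freedom.

Whittle 1954 \cite{Whittle} and Besag 1974 \cite{Besag} observed that spectral factorisation with finite filters fails in the plane.
Criteria for stable factorisations in two variables are given by Geronimo and Woerdeman 2004 \cite{GW} and Geronimo and Iliev 2014 \cite{GI}.
By Dritschel 2004 \cite{Dritschel}, a strictly positive trigonometric polynomial is a finite sum of squared moduli, so an over-determined local system always exists.
These results concern translation invariant filters.
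Ver Hoef et al.\ 2018 \cite{VerHoef} considered general square factors, and searched numerically for sparse ones with Givens rotations.
A related problem without translation invariance, on compactly supported orthogonal bases for the range of a projection, is studied by Sathe et al.\ \cite{Sathe}.
The rational method of Bolin and Kirchner 2020 \cite{Bolin} uses a second matrix besides $L$, and the approximate factors of Sch\"afer et al.\ 2021 \cite{Schafer} contain rows on all length scales.

We prove three results, in which we distinguish between \emph{sparse} matrices, with few entries in a row, and \emph{local} matrices, which couple only nearby sites.

The main result, Theorem \ref{rigid}, holds in every dimension for stationary Markov fields whose precision symbol $q$ is positive and non-resonant.
The latter means that $q$ shares no factor with a non-trivial frequency shift of itself.
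The theorem states that if $Q$ has any local square factor, then it has a translation invariant one.
Thus an infinite system of quadratic equations is decided by factoring one polynomial.
No sign or symmetry condition is imposed on the stencil, and an example shows that non-resonance cannot be omitted.

Theorem \ref{rate} gives the order of the stencil radius that is needed for approximating a lattice Mat\'ern field.
For $d\geq2$, $\kappa h\leq1$ and $\alpha\notin2\Z$, it is $\kappa^{-1}\log(1/\varepsilon)$ at small relative error $\varepsilon$.
In particular, odd integer orders are as non-local as fractional orders, although their precision matrices have stencil radius $\alpha h$.

Theorem \ref{sparse} shows that these obstructions concern locality and not sparsity.
On a periodic lattice with odd side lengths, $P(-\Delta_h)$ has an explicit square factor with $O(N)$ entries whenever the polynomial $P$ is positive on $[0,\infty)$.

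The rest of the paper is arranged in the following way.
Section \ref{sec:setup} contains the definitions and a compactness lemma.
The sparse factor is constructed in Section \ref{sec:sparse}.
Exact local factors are studied in Section \ref{sec:local}, and approximate ones in Section \ref{sec:rate}.

\section{Square factors of lattice precision matrices}\label{sec:setup}

A Laurent polynomial $g(z)=\sum_yg_yz^y$ in $d$ variables acts on functions on $\Z^d$ by $(g(S)u)(x)=\sum_yg_yu(x+y)$.
The transpose of $g(S)$ is $\check g(S)$, where $\check g(z)=g(z^{-1})$.
Divisibility is understood in the ring of complex Laurent polynomials, where monomials are units.

A \emph{precision symbol} is a real Laurent polynomial $q=\check q$ which is strictly positive on the torus $\T^d=\{|z_1|=\dots=|z_d|=1\}$.
Then $Q=q(S)$ is the precision matrix of a stationary Gaussian Markov random field.
We call $q$ \emph{non-resonant} if $q(z)$ and $q(t_1z_1,\dots,t_dz_d)$ are coprime for every $t\in\T^d\setminus\{1\}$.
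For example, an irreducible $q$ whose exponents generate $\Z^d$ is non-resonant.
Indeed, a common factor would force $q(tz)=q(z)$, because the two polynomials have the same exponents and the same non-zero constant term.

A real matrix $L=(L_{xy})_{x,y\in\Z^d}$ has \emph{range} $R$ if $L_{xy}=0$ for $|x-y|>R$.
A \emph{local factor} of $Q$ is a matrix of finite range with $L^TL=Q$.
Indexing the rows by the sites expresses that $L$ is square.
On a finite lattice, an invertible matrix whose rows have supports of diameter at most $R$ has range $R$ once the rows are permuted to make the diagonal non-zero.

The group $\Z^d$ acts on matrices by translation of both indices, and we use the topology of entrywise convergence.
A non-empty compact invariant set contains a \emph{minimal} such set $\mathcal M$.
Finitely many translates of any non-empty open subset of $\mathcal M$ cover $\mathcal M$.
Hence we have the following recurrence property.
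\begin{itemize}
\item[(R)] If $\mathcal O\subset\mathcal M$ is open and non-empty, and $L\in\mathcal M$, then the translations that map $L$ into $\mathcal O$ have positive lower density.
\end{itemize}

\begin{lemma}\label{minimal}
Let $\mathcal M$ be a minimal set of matrices of range $R$ that satisfy $cI\leq L^TL\leq CI$ with fixed $c,C>0$.
Then every $L\in\mathcal M$ is invertible on $\ell^2(\Z^d)$.
\end{lemma}

\begin{proof}
Set $B=(L^TL)^{-1}L^T$.
Then $BL=I$, and $\Pi=LB$ is the orthogonal projection onto the image of $L$.
The numbers $L_{xy}B_{yx}$ are bounded and vanish for $|x-y|>R$.
Their sum over $y$ is $\Pi_{xx}$ and their sum over $x$ is $1$.
Therefore the sum of the non-negative numbers $1-\Pi_{xx}$ over a cube of side $n$ is $O(n^{d-1})$.
The entry $\Pi_{00}$ is continuous on $\mathcal M$, since $1/t$ is a uniform limit of polynomials on $[c,C]$.
By (R), we get $\Pi_{00}=1$ on all of $\mathcal M$.
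Hence $\Pi=I$.
\end{proof}

\section{Sparse decomposition with reflections}\label{sec:sparse}

In this section, the lattice is $\Z_{n_1}\times\dots\times\Z_{n_d}$ with step $h$, and all $n_j$ are odd.
Let $S_j$ be the cyclic shift in direction $j$, and let $J_j$ be the reflection $x_j\mapsto-x_j$.
The permutation matrix $H_j=S_j^{(n_j+1)/2}$ is a square root of $S_j$.
We set
\begin{equation}\label{dirac}
D_j=\frac{H_j-H_j^{-1}}{h},\qquad\mathcal D=\sum_{j=1}^dD_jJ_{j+1}\cdots J_d .
\end{equation}
Strings of reflections as in \eqref{dirac} are a form of the Jordan--Wigner construction, and they are standard for Dunkl operators, see De Bie et al.\ \cite{DeBie}.
Here they carry the one-dimensional spectral factorisation over to any dimension.

\begin{theorem}\label{sparse}
Let all $n_j$ be odd, and let $P$ be a real polynomial of degree $K$ which is positive on $[0,\infty)$.
There is a real polynomial $p$ of degree $K$ such that $L=p(\mathcal D)$ satisfies $L^TL=P(-\Delta_h)$.
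Every row and column of $L$ has at most $\#\{y\in\Z^d:|y|_1\leq K\}$ non-zero entries.
\end{theorem}

\begin{proof}
We have $D_j^T=-D_j$, $J_jD_j=-D_jJ_j$ and $\sum_jD_j^2=\Delta_h$, and matrices with different indices commute.
Hence the terms of $\mathcal D$ are antisymmetric and anticommute pairwise.
This gives $\mathcal D^T=-\mathcal D$ and $\mathcal D^2=\Delta_h$.
The even polynomial $P(-w^2)$ is positive on the imaginary axis.
Collecting its zeros in the left half-plane, we obtain a real $p$ with $p(-w)p(w)=P(-w^2)$.
Thus $L^TL=p(-\mathcal D)p(\mathcal D)=P(-\Delta_h)$.

If $p(w)=p_0(w^2)+wp_1(w^2)$, then
$$
L=p_0(\Delta_h)+\sum_{j=1}^dp_1(\Delta_h)D_j\,J_{j+1}\cdots J_d .
$$
Apart from the reflections, each term is a combination of permutation matrices $H^y$ with $|y|_1\leq K$.
In the first term, $y$ has no odd coordinate, and in the $j$th summand only $y_j$ is odd.
Hence each $y$ is used at most once.
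\end{proof}

For example, $L=\kappa I+\mathcal D$ is an exact factor of $\kappa^2-\Delta_h$ with at most $2d+1$ entries in a row.
The theorem also applies to all integer orders and to the positive Taylor polynomials \eqref{taylor}.
The factor is not triangular, and it couples distant sites.
Next, we show that distant couplings cannot in general be avoided.

\section{Local factors of stationary fields}\label{sec:local}

Our aim is to show that the rows of a suitably chosen local factor have a common polynomial divisor, which can then be removed.
In the first two subsections, $d\geq2$ and $q$ is a non-constant, non-resonant precision symbol.

\subsection{The complex zeros nearest to the torus}

Let $Z\subset(\C\setminus\{0\})^d$ be the zero set of $q$, and let $\Log z=(\log|z_j|)_{j=1}^d$.
The set $\Log Z$, called the amoeba of $q$, is closed, and the components of its complement are convex \cite[Chapter 6]{GKZ}.
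Let $\Omega$ be the component that contains the origin.
Then $\Omega=-\Omega$ and $\Omega\neq\R^d$.

\begin{lemma}\label{geometry}
There are a connected real analytic hypersurface $\Sigma\subset\partial\Omega$ and real analytic maps $\zeta_1,\dots,\zeta_m:\Sigma\to Z$ with the following properties.
For $s\in\Sigma$, the points $\zeta_j(s)$ are distinct, and they are all the zeros of $q$ with $\Log z=s$.
The Zariski closure of each $\zeta_j(\Sigma)$ is an irreducible component of $Z$.
\end{lemma}

\begin{proof}
The set $Z\cap\Log^{-1}(\partial\Omega)$ is semialgebraic in the coordinates $|z_j|$, $z_j/|z_j|$.
We decompose it cylindrically into analytic cells \cite{BCR}.
This gives an open, connected and analytic piece $\Sigma$ of $\partial\Omega$ over which $Z$ is a finite disjoint union of analytic manifolds $Y_j\cong\Sigma\times(0,1)^{e_j}$, with $\Log$ as the first projection.

After shrinking $\Sigma$, it is the graph of a convex analytic function whose Hessian has constant rank $d-1-k$.
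Let $\varphi$ be the corresponding convex defining function, so that $\Omega=\{\varphi<0\}$ near $\Sigma$.
The space
$$
N_s=\{a\in T_s\Sigma:\varphi''(s)(a,a)=0\}
$$
has dimension $k$.
The level sets of the gradient of a convex function are convex, and by the rank theorem they are here manifolds of dimension $k$.
Hence $\Sigma$ contains a neighbourhood of $s$ in $s+N_s$.

Let $z\in Z$ lie over $s\in\Sigma$, and let $\nu$ be the inward normal at $s$.
For small $\eta>0$, the function $v\mapsto q(ze^{v+\eta\nu})$ has no zeros in a fixed ball around the origin of $N_s+iN_s$.
Hurwitz's theorem gives
\begin{equation}\label{hurwitz}
q(ze^v)=0\quad\text{for all }v\in N_s+iN_s .
\end{equation}
In particular, $\max_je_j\geq k$.

Let $V\subset Z$ be the Zariski closure of a cell $Y_j$.
It is irreducible, because $Y_j$ is connected and analytic.
We bound its dimension with the Levi form, in the spirit of Harvey and Wells \cite{HW}.
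Write $z=e^{s+i\xi}$ near a point of $Y_j$ that is regular on $V$.
The function $\varphi(s)$ is non-negative on $V$ and vanishes on $Y_j$.
Hence its differential vanishes on the tangent spaces of $V$ at points of $Y_j$.
These spaces are complex, so the form $\nabla\varphi\cdot d\xi$ vanishes on them, and therefore on $Y_j$.
So does its exterior derivative $\sum_{r,r'}\partial_r\partial_{r'}\varphi\,ds_r\wedge d\xi_{r'}$.

Let $T$ be the real tangent space of $Y_j$.
If both $a+ib$ and $i(a+ib)$ belong to $T$, the two-form evaluated on this pair gives $\varphi''(a,a)+\varphi''(b,b)=0$.
Thus $T\cap iT\subset N_s+iN_s$, and
\begin{equation}\label{dimension}
d-1\geq\dim_\C V\geq\dim_\C(T+iT)=\dim_\R T-\dim_\C(T\cap iT)\geq d-1+e_j-k .
\end{equation}
It follows that $\max_je_j=k$.
Moreover, if $e_j=k$, then $V$ is the zero set of an irreducible factor $p$ of $q$.

It remains to show that $k=0$.
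Suppose that $k\geq1$ and take a cell with $e_j=k$.
The points $z\in Y_j$ that lie on no other component of $Z$ are Zariski dense in $V$.
For each of them, \eqref{hurwitz} gives a real $v\neq0$ with $p(ze^{\tau v})=0$ for all $\tau$.
Let $p_v$ consist of the terms $p_yz^y$ of $p$ for which $y\cdot v$ is maximal.
Then $p_v(z)=0$.
There are only finitely many polynomials $p_v$, so one of them vanishes on $V$ and is divisible by $p$.
Newton polytopes add under multiplication, and hence $y\cdot v$ is constant on the exponents of $p$.
But then $p(e^{i\tau v}z)$ is a constant multiple of $p(z)$ for all real $\tau$, which contradicts non-resonance.
\end{proof}

By analyticity, the lemma remains true when $\Sigma$ is replaced with a non-empty connected open subset.

\subsection{A common divisor of the rows}

Suppose that $Q=q(S)$ has a local factor of range $R$.
All such factors satisfy $L_{xy}^2\leq Q_{00}$, so they form a compact invariant set.
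Let $\mathcal M$ be a minimal subset.
With row $x$ of a matrix $L$ we associate the Laurent polynomial $\ell_x(z)=\sum_yL_{xy}z^y$, and we write $\ell(z)$ for the sequence $(\ell_x(z))_{x\in\Z^d}$.

The next proof combines the exponential weights of Combes and Thomas \cite{CT} with limit operators \cite{RRS}.
The passage from $\ell^2$ to $\ell^\infty$ is a known stability principle, see for example \cite{ABK}.

\begin{lemma}\label{dependent}
Let $L\in\mathcal M$ and $s\in\Sigma$.
Then either the sequences $\ell(\zeta_j(s))$, $j=1,\dots,m$, or the sequences $\ell(\zeta_j(s)^{-1})$, $j=1,\dots,m$, are linearly dependent.
\end{lemma}

\begin{proof}
For a matrix $B$, let $B_s$ have the entries $B_{xy}e^{s\cdot(y-x)}$.
Then
\begin{equation}\label{twist}
Q_s=(L_{-s})^TL_s ,
\end{equation}
and $Q_s$ is the convolution with symbol $q(e^st)$, $t\in\T^d$.
Thus $Q_{\pm\tau s}$ is invertible for $0\leq\tau<1$, but not for $\tau=1$.
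By \eqref{twist}, the operators $L_{\pm\tau s}$ are bounded below on $\ell^2$ for $0\leq\tau<1$.
For $\tau=0$ they are invertible by Lemma \ref{minimal}, and invertibility persists along a continuous path of operators that are bounded below.
If both $L_s$ and $L_{-s}$ were bounded below, they would therefore be invertible, and so would $Q_s$.
By symmetry, we may assume that $L_s$ is not bounded below on $\ell^2$.

Then $L_s$ is not bounded below on $\ell^\infty$ either.
To see this, suppose that $\|u\|_\infty\leq C\|L_su\|_\infty$ for all bounded $u$.
Conjugation with the weight $x\mapsto e^{-\eta|x-y|}$ changes $L_s$ by $O(\eta)$ in norm, uniformly in $y$.
For small $\eta$, we get
$$
|u(y)|^2\leq4C^2\sum_xe^{-2\eta|x-y|}|L_su(x)|^2,
$$
and summation over $y$ gives a lower bound on $\ell^2$.

Hence there are $u_n$ with $\|u_n\|_\infty=1$ and $\|L_su_n\|_\infty\to0$.
We translate $u_n$ and $L$ so that $|u_n(0)|\geq1/2$, and pass to a subsequence.
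This gives $L'\in\mathcal M$ and a bounded $u\neq0$ with $L'_su=0$.
By \eqref{twist}, $Q_su=0$.
The Fourier transform of $u$ is thus supported on the finitely many zeros of the symbol of $Q_s$.
Since $u$ is bounded, it is a combination of the corresponding characters, that is, $e^{s\cdot x}u(x)=\sum_ja_j\zeta_j(s)^x$.
So the sequences $\ell'(\zeta_j(s))$ of $L'$ are linearly dependent.
The matrices with this property form a closed invariant subset of $\mathcal M$, and by minimality it contains $L$.
\end{proof}

\begin{lemma}\label{divisor}
For $L\in\mathcal M$, some irreducible factor of $q$ divides every $\ell_x$.
\end{lemma}

\begin{proof}
Linear dependence is the vanishing of minors that are analytic in $s$.
Hence one of the alternatives in Lemma \ref{dependent} holds on all of $\Sigma$.
Replacing $\Sigma$ with $-\Sigma$ if necessary, we assume that it is the first one.
We shrink $\Sigma$ to a relatively compact piece of the set where the rank is maximal.
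After further shrinking and relabelling, Cramer's rule gives bounded analytic functions $a_j$, with $a_1=1$, such that $\sum_ja_j(s)\ell_x(\zeta_j(s))=0$ for all $x$ and $s$.

Write $\zeta_j(s)=e^st_j(s)$ with $t_j(s)\in\T^d$, and $\ell_x(z)=z^xf_x(z)$.
The exponents of $f_x$ lie in the ball of radius $R$.
Therefore the functions $g_{j,x}=a_j\cdot(f_x\circ\zeta_j)$ belong to a fixed finite-dimensional space $\mathcal G\subset L^2(\Sigma)$, and
\begin{equation}\label{relation}
\sum_{j=1}^mt_j^x\,g_{j,x}=0\quad\text{for all }x\in\Z^d .
\end{equation}

For $i\neq j$, the map $t_i/t_j$ is not constant.
Otherwise $\zeta_i=t\zeta_j$ with $t\neq1$, and both $q(z)$ and $q(tz)$ would vanish on the Zariski closure of $\zeta_j(\Sigma)$, which is a hypersurface.
The level sets of $t_i/t_j$ thus have measure zero.
For $g,g'\in\mathcal G$, the numbers $\int_\Sigma(t_i/t_j)^xg\,\overline{g'}$ are consequently the Fourier coefficients of a measure on $\T^d$ without atoms.
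By Wiener's lemma, their mean square over large cubes tends to zero.
We apply this to a basis of $\mathcal G$.
For all $x$ outside a set of density zero, we obtain
$$
\Big|\int_\Sigma t_i^xg\;\overline{t_j^xg'}\Big|\leq\frac{\|g\|\,\|g'\|}{2m}\quad\text{for all }g,g'\in\mathcal G\text{ and }i\neq j .
$$
For such $x$, the squared norm of the sum in \eqref{relation} is at least $\frac12\sum_j\|g_{j,x}\|^2$, and so $g_{1,x}=0$.
Then $\ell_x$ is divisible by the irreducible factor $p$ of $q$ that defines the Zariski closure of $\zeta_1(\Sigma)$.
The set of matrices in $\mathcal M$ with $p\nmid\ell_0$ is open.
By (R), it is empty.
\end{proof}

\begin{theorem}\label{rigid}
Let $d\geq1$ and let $q$ be a non-resonant precision symbol.
Then $q(S)$ has a local factor if and only if $q=l\,\check l$ for a real Laurent polynomial $l$.
\end{theorem}

\begin{proof}
If $q=l\check l$, then $l(S)$ is a local factor.
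For $d=1$, such an $l$ always exists by the Fej\'er--Riesz theorem.
Let $d\geq2$ and assume that a local factor exists.
We use induction on the number of irreducible factors of $q$, the case of constant $q$ being trivial.

Let $L$ and $p$ be as in Lemma \ref{divisor}.
Since $q$ and all $\ell_x$ are real, they are also divisible by the polynomial $\bar p$ with conjugate coefficients.
If $\bar p$ is a multiple of $p$, we scale $p$ to be real and set $g=p$.
Otherwise, we set $g=p\bar p$.
Then $g$ is real and divides $q$ and all $\ell_x$.
The quotients $\ell_x/g$ are the rows of a real finite-range matrix $L_1$ with bounded entries, and $L=L_1g(S)$.

As $g$ has no zeros on $\T^d$, the operator $g(S)$ is invertible.
Hence $L_1^TL_1$ is the convolution with symbol $q_1=q/(g\check g)$.
This matrix has finite range, so $q_1$ is a Laurent polynomial.
It is a non-resonant precision symbol with fewer factors than $q$, and $L_1$ is a local factor of $q_1(S)$.
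By induction, $q_1=l_1\check l_1$, and we take $l=gl_1$.
\end{proof}

\subsection{Truncated Taylor series and finite lattices}

\begin{corollary}\label{isotropic}
Let $d\geq2$ and let $P$ be a real polynomial which is positive on $[0,\infty)$.
Assume that no two complex zeros of $P$ have the sum $4d/h^2$, which holds for all small $h$.
Then $P(-\Delta_h)$ has a local factor if and only if $P$ is the square of a real polynomial.
\end{corollary}

\begin{proof}
Set $a(z)=\sum_j(z_j+z_j^{-1})$.
Up to a constant, the symbol is the product of the factors $a-\lambda$, where $\lambda=2d-h^2r$ and $r$ runs through the zeros of $P$.
Positivity of $P$ gives $\lambda\neq0$.

Each factor is irreducible.
Indeed, $z_1(a-\lambda)$ is a monic quadratic in $z_1$ with constant term $1$.
If it split, its roots would be monomials in $z_2,\dots,z_d$, whereas their sum $\lambda-\sum_{j\geq2}(z_j+z_j^{-1})$ has at least three terms.
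Next, if $a(tz)-\lambda$ is a multiple of $a(z)-\lambda'$ and $t\neq1$, comparison of coefficients gives $t=(-1,\dots,-1)$ and $\lambda+\lambda'=0$.
This is excluded by the assumption, so the symbol is non-resonant.

Finally, $a-\lambda$ is invariant under $z\mapsto z^{-1}$, and hence it has even multiplicity in any product $l\check l$.
By Theorem \ref{rigid}, a local factor exists only if all zeros of $P$ have even multiplicity.
The converse is clear.
\end{proof}

For non-integer $\alpha$ and $K\geq1$, the polynomial \eqref{taylor} satisfies
$$
(\kappa^2+t)P_K'(t)-\alpha P_K(t)=(K-\alpha)\binom{\alpha}{K}\kappa^{2(\alpha-K)}t^K,\qquad P_K(0)\neq0,
$$
so its zeros are simple.
Thus, for $d\geq2$, a positive Taylor approximation has no local factor, except possibly for finitely many values of $h$.

The assumption on resonances is needed.
Let $\Gamma$ be the diagonal matrix with entries $(-1)^{x_1+\dots+x_d}$, as for staggered lattice fermions.
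It anticommutes with $a(S)$, so $L=a(S)+\Gamma$ satisfies $L^TL=a(S)^2+I$.
For $d\geq2$, the symbol $(a+i)(a-i)$ is not of the form $l\check l$.

On a finite lattice, the obstruction affects a fixed fraction of the equations.
Let $N=n^d$, and let $Q_n$ be positive definite matrices on $\{1,\dots,n\}^d$ with uniformly bounded norms.
We assume that $Q_n$ agrees with $q(S)$ outside a boundary layer of fixed width.

\begin{corollary}\label{finite}
Let $q$ be non-resonant and not of the form $l\check l$ with real $l$.
For every $R$, there is $\delta>0$ such that the following hold for all large $n$.
\begin{enumerate}
\item If $L$ is invertible and has range $R$, the Kullback--Leibler divergence satisfies
$\mathrm{KL}\big(\mathcal N(0,Q_n^{-1})\,\big\|\,\mathcal N(0,(L^TL)^{-1})\big)\geq\delta N$.
\item Let $L^TL=Q_n$, where $L$ has $N+k_1$ rows, of which $k_2$ have a support of diameter larger than $R$. Then $k_1+k_2\geq\delta N$.
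\end{enumerate}
\end{corollary}

\begin{proof}
There are $n_1$ and $\eta>0$ such that, for every $L$ of range $R$, every cube of side $n_1$ contains $x,y$ with $|(L^TL-q(S))_{xy}|\geq\eta$.
Otherwise, a limit of translated counterexamples would be a local factor, contrary to Theorem \ref{rigid}.
The trace norm dominates the sum of the trace norms of disjoint diagonal blocks.
Hence
\begin{equation}\label{trace}
\|L^TL-Q_n\|_{\mathrm{tr}}\geq cN
\end{equation}
for all matrices of range $R$ on the finite lattice.

In the first claim, let $\mu_i$ be the eigenvalues of $Q_n^{-1}L^TL$.
By \eqref{trace}, $\sum_i|\mu_i-1|\geq c'N$.
The divergence is $\frac12\sum_i(\mu_i-1-\log\mu_i)$, which is at least $\frac12\sum_i\psi(|\mu_i-1|)$ with $\psi(t)=t-\log(1+t)$.
Jensen's inequality gives the claim.

In the second claim, we select $N$ independent rows, permute them to make the diagonal non-zero, and replace the long rows with zeros.
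The resulting matrix $L_0$ has range $R$.
The difference $Q_n-L_0^TL_0$ lies between $0$ and $Q_n$ and has rank at most $k_1+k_2$.
Now \eqref{trace} applies.
\end{proof}

\section{Convergence rate of local approximations}\label{sec:rate}

In this section, the lattice is $h\Z^d$, the range is measured in the units of $\R^d$, and $Q=(\kappa^2-\Delta_h)^\alpha$.
Let $\varepsilon(\rho)$ be the infimum of those $\varepsilon$ for which some real matrix $L$ of range $\rho$ satisfies
\begin{equation}\label{relative}
(1-\varepsilon)Q\leq L^TL\leq(1+\varepsilon)Q .
\end{equation}
This condition controls the relative error in the variance of every linear functional of the field.
For an even integer $\alpha$, we have $\varepsilon(\rho)=0$ when $\rho\geq\alpha h/2$.

\begin{theorem}\label{rate}
Let $d\geq2$, and let $\alpha>0$ not be an even integer.
There are constants $c,C>0$, depending only on $\alpha$ and $d$, such that
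$$
c\,e^{-C\kappa\rho}\leq\varepsilon(\rho)\leq C\,e^{-c\kappa\rho}
$$
for all $\rho\geq0$ and all $\kappa,h>0$ with $\kappa h\leq1$.
\end{theorem}

By scaling, we take $\kappa=1$.
Since $\varepsilon(\rho)$ is non-increasing and at most $1$, we may assume that $\rho$ exceeds a large constant.
All constants below depend only on $\alpha$ and $d$.
We write $A=1-\Delta_h$ and use the bilinear pairing $\langle u,v\rangle=h^d\sum_xu(x)v(x)$, with the norms $\|u\|^2=\langle u,\bar u\rangle$ and $\|u\|_{\pm\alpha}=\|A^{\pm\alpha/2}u\|$.
With $E=L^TL-Q$, condition \eqref{relative} gives
\begin{equation}\label{form}
|\langle u,Ev\rangle|\leq\varepsilon\|u\|_\alpha\|v\|_\alpha .
\end{equation}

\subsection{The upper bound and non-integer orders}

Let $p_t(x,y)$ be the entries of $e^{t\Delta_h}$.
For non-integer $\beta>0$ and $|x-y|>\beta$,
\begin{equation}\label{heat}
(A^\beta)_{xy}=\frac1{\Gamma(-\beta)}\int_0^\infty t^{-\beta-1}e^{-t}p_t(x,y)\,dt .
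\end{equation}
This is the usual semigroup formula, in which the subtracted Taylor terms of $e^{-tA}$ have range at most $\beta$.
For $h\leq1$ and $\mu>0$, Chernoff's bound gives
$$
\sum_{|y|>\rho}p_t(0,y)\leq2d\exp\big(t(2\cosh\mu-2)-\mu\rho/\sqrt d\,\big).
$$
We take $\mu=1/2$ for $t\geq1$ and $\mu=1+\log(1/t)$ for $t<1$, and obtain $\sum_{|y|>\rho}|(A^\beta)_{0y}|\leq Ce^{-c\rho}$.
Hence the truncation $L$ of $A^{\alpha/2}$ to range $\rho$ satisfies $\|L-A^{\alpha/2}\|\leq Ce^{-c\rho}$.
As $A\geq I$, this proves the upper bound.

Now let $\alpha$ be non-integer.
Let $u\geq0$ be a fixed smooth bump function that equals $1$ on a unit cube.
Let $v$ be a lattice translate of $u$ such that all distances between the two supports lie in $(2\rho,3\rho)$.
Then $\langle u,L^TLv\rangle=0$, so $|\langle u,Qv\rangle|\leq C\varepsilon$ by \eqref{form}.
On the other hand, $p_t(x,y)\geq ch^dt^{-d/2}e^{-C|x-y|^2/t}$ for $t\geq\max(1,|x-y|_1)$, see \cite{Delmotte}.
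Restricting \eqref{heat} to $3d\rho\leq t\leq3d\rho+1$, we get $|\langle u,Qv\rangle|\geq ce^{-C\rho}$.
This is the lower bound for non-integer orders.

\subsection{Odd integer orders}

Let $\alpha$ be odd.
Now $Q$ has no distant entries, and the lower bound has to come from the squareness of $L$.
We show that two distant components of $LX$ remain correlated.

Let $L$ satisfy \eqref{relative} with $\varepsilon\leq1/2$.
The matrices of range $\rho$ with this property form a compact invariant set.
By Lemma \ref{minimal}, we may assume that $L$ is invertible.
Set $M=e^\rho$.
We write $a\lesssim b$ or $a=O^*(b)$ when $|a|\leq M^Cb$.

Tile the lattice with congruent cubes $B_a$ of side between $1$ and $2$, where the lattice point $a$ is a corner of $B_a$.
Set $e_s(x)=e^{s\cdot x}$ and, as before, $E_s=e_{-s}Ee_s$.
Since $\alpha$ is an integer, $\|u\|_\alpha^2$ is a positive combination of the squared norms of the difference quotients of order at most $\alpha$.
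From $\|Lu\|\leq2\|u\|_\alpha$ and a smooth cut-off, we get
\begin{equation}\label{localbound}
\|1_{B_a}Lu\|\lesssim\max_{|\beta|\leq\alpha}\,\sup_{|x-a|\leq2\rho}|\partial^\beta u(x)|\qquad\text{for }u\in C^\infty(\R^d).
\end{equation}
For $s$ in a fixed bounded subset of $\C^d$, we also have
\begin{equation}\label{twistedform}
|\langle u,E_sv\rangle|\lesssim\varepsilon\|u\|_\alpha\|v\|_\alpha .
\end{equation}
To see this, split $u$ and $v$ with a smooth partition of unity $(\psi_a)$ adapted to the tiling.
The discrete Leibniz rule gives $\sum_a\|\psi_au\|_\alpha^2\leq C\|u\|_\alpha^2$.
Only pieces within distance $3\rho$ of each other interact, and for these the weights cost a factor $O^*(1)$ in \eqref{form}.

We have $\Delta_he_s=\Lambda(s)e_s$, where
$$
\Lambda(s)=\sum_{j=1}^d\sigma(s_j)^2,\qquad\sigma(w)=2h^{-1}\sinh(hw/2).
$$
Define $s(\lambda,\theta)$ by $\sigma(s_j)=\sqrt\lambda\,\theta_j$, with principal branches.
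Here $|\lambda-1|\leq1/2$, and $\theta$ lies in a fixed small connected symmetric neighbourhood $\mathcal U$ of the sphere $S^{d-1}$ in $\{\theta\in\C^d:\theta\cdot\theta=1\}$.
This map is holomorphic, odd in $\theta$ and bounded uniformly in $h$, and $\Lambda(s(\lambda,\theta))=\lambda$.

A \emph{probe} at $a$ is a function $f=L^Tw$, where $w$ is real and supported in $B_a$, and $\|w\|=1$.
Its transform is
$$
F(\lambda,\theta)=\langle f,e_{s(\lambda,\theta)}(\cdot-a)\rangle=\sum_{k\geq0}F_k(\theta)(\lambda-1)^k .
$$
By \eqref{localbound}, $|F|\lesssim1$.
We fix a smaller symmetric neighbourhood $\mathcal U'\Subset\mathcal U$ of the sphere and set $[F_k]=\sup_{\mathcal U'}|F_k|$.
The parity of $\alpha$ enters in the following lemma.

\begin{lemma}\label{flux}
There is a constant $C_1$ with the following property.
If $\varepsilon\leq M^{-C_1}$, then within distance $M^{C_1}$ of every point there is a probe with $[F_k]\geq M^{-C_1}$ for some $k<\alpha/2$.
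\end{lemma}

\begin{proof}
Let $\chi\geq0$ be a fixed smooth bump function, dilated by a factor $T\geq M$ and centred at the given point.
Fix $\theta\in S^{d-1}$ and let $s=s(\lambda,\theta)$.
We apply \eqref{twistedform} to $\chi$ and a larger bump function, and obtain
$$
\langle L(\chi e_s),Le_{-s}\rangle=(1-\lambda)^\alpha\langle\chi,1\rangle+O^*(\varepsilon T^d).
$$
Set $U_a^\pm(\lambda)=1_{B_a}L\big(e_{\pm s}(\cdot-a)\big)$, so that $\|U_a^\pm\|\lesssim1$.
By \eqref{localbound}, replacing $\chi$ with $\chi(a)$ in the contribution of $B_a$ to the left-hand side causes an error $O^*(1/T)$.
Hence
$$
\sum_a\chi(a)\langle U_a^+(\lambda),U_a^-(\lambda)\rangle=(1-\lambda)^\alpha\langle\chi,1\rangle+O^*\big(T^d(\varepsilon+1/T)\big).
$$
Let $T$ be a sufficiently large power of $M$, and let $\varepsilon\leq1/T$.
We compare the coefficients of $(\lambda-1)^\alpha$ with Cauchy's estimate.
For some $a$ in the support of $\chi$, the Taylor coefficients $U^\pm_{a,k}$ satisfy
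$$
\Big|\sum_{k=0}^\alpha\langle U^+_{a,k},U^-_{a,\alpha-k}\rangle\Big|\geq c .
$$
Since $\alpha$ is odd, one index in every term is smaller than $\alpha/2$.
Thus $\|U^\pm_{a,k}\|\geq M^{-C}$ for some sign and some $k<\alpha/2$.
This vector is real.
If $w$ is its normalisation, then $F_k(\pm\theta)=\|U^\pm_{a,k}\|$.
\end{proof}

For $v\in\R^{d-1}$, let $s(1,\theta_v)$ be the point of the real convex surface $\Lambda=1$ at which the outer normal has the direction $(1,v)$.
On this surface, $\partial_j\Lambda=2\theta_j(1+h^2\theta_j^2/4)^{1/2}$.
Hence $v\mapsto\theta_v$ is bi-Lipschitz on a small fixed ball $|v|\leq v_0$, uniformly in $h$.
The next lemma is a saddle point calculation of Ornstein--Zernike type.

\begin{lemma}\label{far}
Let $f$ and $g$ be probes at $a$ and $b$, with transforms $F$ and $G$.
Let $x=b-a=D(1,v)$, where $D\geq M$ and $|v|\leq v_0$.
Let $k+l\leq\alpha-1$, and let $\eta\leq1$ bound $[F_i]$ for $i<k$ and $[G_j]$ for $j<l$.
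Then
\begin{equation}\label{product}
|F_k(\theta_v)G_l(-\theta_v)|\lesssim D^{-1/5}+\eta D^\alpha+\varepsilon D^{2\alpha+d}.
\end{equation}
\end{lemma}

\begin{proof}
Write $s_*=s(1,\theta_v)$.
We estimate $\langle f,Q^{-1}g\rangle$ in two ways.

\emph{Upper bound.}
Since $L$ is invertible, $L(Q+E)^{-1}L^T=I$.
The cubes $B_a$ and $B_b$ are disjoint, so $\langle f,(Q+E)^{-1}g\rangle=0$.
The Neumann series gives
\begin{equation}\label{neumann}
\langle f,Q^{-1}g\rangle=-\sum_{n\geq1}\langle f,(-Q^{-1}E)^nQ^{-1}g\rangle .
\end{equation}
Let $s=(1-1/D)s_*$.
By convexity, $\Lambda(s)\leq1-1/D$.
For real $\xi$,
\begin{equation}\label{realpart}
\re\sigma(s_j+i\xi_j)^2=\sigma(s_j)^2-\cosh(hs_j)\,\frac{2-2\cos(h\xi_j)}{h^2},
\end{equation}
and so $|1-\Lambda(s+i\xi)|\geq(1-\Lambda(i\xi))/D$.
Therefore $\|e_{-s}Q^{-1}e_su\|_\alpha\leq D^\alpha\|u\|_{-\alpha}$.
Also, $e_s(\cdot-a)f$ and $e_{-s}(\cdot-b)g$ have norm $O^*(1)$ in $\|\cdot\|_{-\alpha}$, by duality and a cut-off.
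We conjugate every factor in \eqref{neumann} with $e_s$ and use \eqref{twistedform}.
The $n$th term is then at most $M^Ce^{-s\cdot x}D^\alpha(M^C\varepsilon D^\alpha)^n$.
We may assume that $M^C\varepsilon D^\alpha\leq1/2$, as \eqref{product} is trivial otherwise.
Hence
\begin{equation}\label{upper}
e^{s_*\cdot x}|\langle f,Q^{-1}g\rangle|\lesssim\varepsilon D^{2\alpha}.
\end{equation}

\emph{Asymptotics.}
With $\lambda=1+\mu/D$, Cauchy's formula gives
\begin{equation}\label{cauchy}
Q^{-1}=\frac{D^{\alpha-1}}{2\pi i}\oint_{|\mu|=1}(\lambda-\Delta_h)^{-1}\,\frac{d\mu}{\mu^\alpha}.
\end{equation}
We take the Fourier transform in the last $d-1$ variables and solve the difference equation in the first one.
The support of $g$ lies to the right of that of $f$, so
\begin{equation}\label{resolvent}
\langle f,(\lambda-\Delta_h)^{-1}g\rangle=\int_{[-\pi/h,\pi/h]^{d-1}}\frac{e^{-s\cdot x}\,\Phi(s)}{\partial_1\Lambda(s)}\,\frac{d\xi}{(2\pi)^{d-1}},
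\end{equation}
where $\Phi(s)=\langle f,e_s(\cdot-a)\rangle\langle g,e_{-s}(\cdot-b)\rangle$.
Here $s=(s_1,s')$ with $s'=i\xi$, and $s_1$ is the principal solution of $\sigma(s_1)^2=\lambda-\sum_{j\geq2}\sigma(s_j)^2$, which has positive real part.

We shift the contour to $s'=s_*'+i\xi$.
This is allowed because the integrand is periodic in $\xi$, and $\re\sigma(s_1)^2\geq1/2$ during the shift, by \eqref{realpart} and the smallness of $v_0$.
On the new contour, \eqref{realpart} gives
$$
\sigma(\re s_1)^2\geq\re\sigma(s_1)^2\geq\sigma(s_{*1})^2+c|\xi|^2-1/D .
$$
It follows that $|\partial_1\Lambda(s)|\geq c$ and
\begin{equation}\label{decay}
\re(s\cdot x)\geq s_*\cdot x+cD\min(|\xi|,|\xi|^2)-C .
\end{equation}
Moreover, $|s|\leq C(1+|\xi|)$, so $|\Phi(s)|\lesssim e^{C\rho|\xi|}$ by \eqref{localbound}.
As $D\geq e^\rho$, the region $|\xi|>D^{-2/5}$ contributes $O^*(e^{-s_*\cdot x}e^{-cD^{1/5}})$ to \eqref{resolvent}.

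For $|\xi|\leq D^{-2/5}$, Taylor's formula gives
$$
s\cdot x=s_*\cdot x+\gamma\mu+\tfrac12D\,\xi^TH\xi+O(D^{-1/5}),\qquad\gamma=1/\partial_1\Lambda(s_*).
$$
The linear term in $\xi$ vanishes by the choice of $s_*$.
The matrix $H$ is real and bounded, and $H\geq cI$ by \eqref{decay}.
In the same region, $s=s(\lambda,\theta)$ with $\theta=\theta_v+O(D^{-2/5})\in\mathcal U'$, and hence
$$
\Phi(s)=F(\lambda,\theta)G(\lambda,-\theta)=\Big(\frac\mu D\Big)^{k+l}\Big(F_k(\theta_v)G_l(-\theta_v)+O^*(D^{-2/5}+\eta D^\alpha)\Big).
$$
We evaluate the Gaussian integral in \eqref{resolvent} and substitute into \eqref{cauchy}.
With $r=\alpha-1-k-l\geq0$, the integral over $\mu$ in the main term is
$$
\frac1{2\pi i}\oint_{|\mu|=1}e^{-\gamma\mu}\mu^{-r-1}d\mu=\frac{(-\gamma)^r}{r!}\neq0 .
$$
Thus, for some number $\beta$ with $c\leq|\beta|\leq C$,
$$
e^{s_*\cdot x}\langle f,Q^{-1}g\rangle=\beta D^{r-(d-1)/2}\Big(F_k(\theta_v)G_l(-\theta_v)+O^*(D^{-1/5}+\eta D^\alpha)\Big).
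$$
Comparison with \eqref{upper} proves \eqref{product}.
\end{proof}

It remains to find two probes for which the product in \eqref{product} is not small.
We use the following propagation of smallness.
For every $\tau>0$, there are $C,\vartheta>0$ such that
\begin{equation}\label{smallness}
\sup_{\mathcal U'}|\phi|\leq C\Big(\sup_{\mathcal E}|\phi|\Big)^\vartheta
\end{equation}
whenever $\phi$ is holomorphic on $\mathcal U$, $|\phi|\leq1$, and $\mathcal E\subset S^{d-1}$ has measure at least $\tau$.
The passage from a measurable set to a real coordinate ball is the theorem of Vessella 1999 \cite{Vessella}, and the passage from the ball to $\mathcal U'$ is the two-constants theorem.
The connectedness of the sphere, that is, the assumption $d\geq2$, is essential here.

\begin{proof}[Proof of the lower bound in Theorem \ref{rate} for odd $\alpha$]
We may assume that $\varepsilon\leq M^{-C_1}$.
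To every $y\in\R^d$, we assign a probe from Lemma \ref{flux}, in a measurable way.
For a large constant $n\geq C_1$ and $j=0,1,2,\dots$, set
$$
\eta_j=M^{-n^{2j+1}},\qquad D_j=\eta_j^{-n},\qquad\text{so that}\quad\eta_{j+1}=D_j^{-n}.
$$
We call a probe \emph{$j$-good} if none of the numbers $[F_k]$, $k<\alpha/2$, lies in $[\eta_{j+1},\eta_j)$.
A probe fails to be $j$-good for at most $\alpha$ values of $j$.
For a $j$-good assigned probe, let $k$ be the least index with $[F_k]\geq\eta_j$.
Then $k<\alpha/2$, and $[F_i]<\eta_{j+1}$ for $i<k$.
By \eqref{smallness},
\begin{equation}\label{large}
|F_k(\theta)|\geq M^{-C}\eta_j^{1/\vartheta}
\end{equation}
for all $\theta\in S^{d-1}$ outside a set of measure at most $\tau$.

Choose $j\in\{0,\dots,10\alpha-1\}$, $v$ in the ball $|v|\leq v_0/2$, and $y$ in a cube, independently and uniformly at random.
Set $y'=y+D_j(1,v)$.
If the cube is large enough, the laws of $(j,v,y)$ and $(j,v,y')$ differ by at most $1/10$ in total variation.
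The density of $\theta_v$ is bounded uniformly in $h$.
We fix $\tau$ so that $\theta_v$ falls into any set of measure $\tau$ with probability at most $1/10$.

With probability at least $8/10$, the probe assigned to $y$ is $j$-good and satisfies \eqref{large} at $\theta_v$.
With probability at least $7/10$, the probe assigned to $y'$ is $j$-good and satisfies \eqref{large} at $-\theta_v$.
Hence both events occur for some $(j,v,y)$.
The indices $k$ and $l$ of the two probes satisfy $k+l\leq\alpha-1$.

The displacement between the probes is $D(1,\tilde v)$, where $|D-D_j|\lesssim1$ and $|\tilde v-v|\lesssim1/D_j$.
For large $n$, Lemma \ref{far} applies with $\eta=\eta_{j+1}$.
Replacing $\tilde v$ with $v$ changes the left-hand side of \eqref{product} by $O^*(1/D_j)$.
We obtain
$$
\eta_j^{2/\vartheta}\leq M^C\big(D_j^{-1/5}+D_j^{\alpha-n}+\varepsilon D_j^{2\alpha+d}\big),
$$
where $C$ and $\vartheta$ do not depend on $n$.
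Recall that $D_j=\eta_j^{-n}$ and $\eta_j\leq M^{-n}$.
For a sufficiently large $n=n(\alpha,d)$, the first two terms on the right therefore contribute at most half of the left-hand side.
Since $j<10\alpha$, we conclude that $\varepsilon\geq M^{-C'}=e^{-C'\rho}$.
\end{proof}

\section{Conclusion}

We have studied square systems $LX=W$ without assuming that $L$ is triangular or translation invariant.
For non-resonant stationary Markov fields, this generality produces no new fields with an exact local representation.
For lattice Mat\'ern fields with $d\geq2$ and $\kappa h\leq1$, only the even integer orders can be whitened exactly by a local matrix.
All other orders need a stencil radius of order $\kappa^{-1}\log(1/\varepsilon)$ at small relative error $\varepsilon$, however fine the lattice is.
On periodic lattices with odd side lengths, the Taylor approximations of \cite{Roininen} nevertheless have exact sparse square factors.

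We have not determined the optimal constant in the exponent of Theorem \ref{rate}, and we have not classified the resonant symbols.
It also remains open whether Theorem \ref{sparse} extends to other boundary conditions.

\begin{thebibliography}{99}

\bibitem{ABK} A.~Aldroubi, A.~Baskakov and I.~Krishtal, \emph{Slanted matrices, Banach frames, and sampling}, J. Funct. Anal., \textbf{255} (2008), 1667--1691.

\bibitem{Besag} J.~Besag, \emph{Spatial interaction and the statistical analysis of lattice systems}, J. Roy. Statist. Soc. B, \textbf{36} (1974), 192--236.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, ``Real Algebraic Geometry,'' Springer, 1998.

\bibitem{Bolin} D.~Bolin and K.~Kirchner, \emph{The rational SPDE approach for Gaussian random fields with general smoothness}, J. Comput. Graph. Statist., \textbf{29} (2020), 274--285.

\bibitem{CT} J.~M.~Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys., \textbf{34} (1973), 251--270.

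\bibitem{DeBie} H.~De Bie, V.~X.~Genest, W.~van de Vijver and L.~Vinet, \emph{Bannai--Ito algebras and the osp(1,2) superalgebra}, arXiv:1610.04797.

\bibitem{Delmotte} T.~Delmotte, \emph{Parabolic Harnack inequality and estimates of Markov chains on graphs}, Rev. Mat. Iberoamericana, \textbf{15} (1999), 181--232.

\bibitem{Dritschel} M.~A.~Dritschel, \emph{On factorization of trigonometric polynomials}, Integral Equations Operator Theory, \textbf{49} (2004), 11--42.

\bibitem{GKZ} I.~M.~Gelfand, M.~M.~Kapranov and A.~V.~Zelevinsky, ``Discriminants, Resultants, and Multidimensional Determinants,'' Birkh\"auser, 1994.

\bibitem{George} A.~George, \emph{Nested dissection of a regular finite element mesh}, SIAM J. Numer. Anal., \textbf{10} (1973), 345--363.

\bibitem{GI} J.~S.~Geronimo and P.~Iliev, \emph{Fej\'er--Riesz factorizations and the structure of bivariate polynomials orthogonal on the bi-circle}, J. Eur. Math. Soc., \textbf{16} (2014), 1849--1880.

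\bibitem{GW} J.~S.~Geronimo and H.~J.~Woerdeman, \emph{Positive extensions, Fej\'er--Riesz factorization and autoregressive filters in two variables}, Ann. of Math., \textbf{160} (2004), 839--906.

\bibitem{HW} F.~R.~Harvey and R.~O.~Wells, \emph{Zero sets of non-negative strictly plurisubharmonic functions}, Math. Ann., \textbf{201} (1973), 165--170.

\bibitem{Hoffman} A.~J.~Hoffman, M.~S.~Martin and D.~J.~Rose, \emph{Complexity bounds for regular finite difference and finite element grids}, SIAM J. Numer. Anal., \textbf{10} (1973), 364--369.

\bibitem{Lindgren} F.~Lindgren, H.~Rue and J.~Lindstr\"om, \emph{An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach}, J. Roy. Statist. Soc. B, \textbf{73} (2011), 423--498.

\bibitem{RRS} V.~Rabinovich, S.~Roch and B.~Silbermann, ``Limit Operators and Their Applications in Operator Theory,'' Birkh\"auser, 2004.

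\bibitem{Roininen} L.~Roininen, S.~Lasanen, M.~Orisp\"a\"a and S.~S\"arkk\"a, \emph{Sparse approximations of fractional Mat\'ern fields}, arXiv:1410.2113 (2014).

\bibitem{Sathe} P.~Sathe, F.~Harper and R.~Roy, \emph{Compactly supported Wannier functions and strictly local projectors}, arXiv:2008.05528.

\bibitem{Schafer} F.~Sch\"afer, M.~Katzfuss and H.~Owhadi, \emph{Sparse Cholesky factorization by Kullback--Leibler minimization}, SIAM J. Sci. Comput., \textbf{43} (2021), A2019--A2046.

\bibitem{VerHoef} J.~M.~Ver Hoef, E.~M.~Hanks and M.~B.~Hooten, \emph{On the relationship between conditional (CAR) and simultaneous (SAR) autoregressive models}, Spatial Statistics, \textbf{25} (2018), 68--85.

\bibitem{Vessella} S.~Vessella, \emph{A continuous dependence result in the analytic continuation problem}, Forum Math., \textbf{11} (1999), 695--703.

\bibitem{Whittle} P.~Whittle, \emph{On stationary processes in the plane}, Biometrika, \textbf{41} (1954), 434--449.

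\end{thebibliography}
\end{document}
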